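# Minimax Rates for Learning a Composite Surrogate for Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

When several surrogate endpoints are available, one would like to combine them into the composite whose individualized treatment rule (ITR) does best on the primary outcome. We determine how well this can be done from an outcome sample of size $n$ and an independent surrogate sample of size $m\ge n$, either without a budget or with a strictly binding one. We study linear composites of a fixed number of surrogates. The model has a known propensity score, $d\ge2$ periodic covariates, known Hölder smoothness $s>2$, and a nondegenerate optimum with a regular decision boundary. If some composite has zero surrogate regret, the minimax excess surrogate regret is
$$n^{-\frac{2s}{2s+1}}+(nm)^{-\frac{4s-2}{4s+d+1}}+m^{-\frac{2s^2}{2s+d}}.$$
Without that assumption, the last term is replaced by
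$$m^{-\frac{2(s-1)}{2s+1}}+m^{-\frac{8(s-1)}{4s+d+1}}+m^{-\frac{2s(s-1)}{2s+d}}.$$
The upper and lower bounds match up to constants, except for logarithmic factors in the terms with denominator $2s+d$.

## 1. Introduction

An advertiser who cares about purchases also records exposures, clicks and visits. A clinical trial may record many biomarkers long before survival is known. None of these surrogates need lead to good treatment decisions by itself, but a weighted combination may.

Xu, Mao, Mei and Liu (2025) proposed judging a surrogate by the primary-outcome value of the ITR that it induces. They defined surrogate regret, gain and efficiency, allowed a treatment budget, and worked with two samples in which the surrogate and the outcome are never observed together. The first open direction they list is the construction of an optimal composite surrogate. This paper gives the minimax rates for that problem, for linear composites in a smooth nonparametric model of a randomized experiment.

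The problem is nonregular. The best weights are determined by the individuals on the decision boundary, an unknown hypersurface that must be located from the surrogate sample. We have three findings.

1. With enough surrogate data, the minimax excess regret is $n^{-2s/(2s+1)}$, whose exponent does not depend on the number of covariates. We identify the power of $n$ at which the surrogate sample becomes large enough.
2. With less surrogate data, other terms take over. One depends on the product $nm$. Another comes from oscillations finer than the uncertainty in the position of the boundary.
3. It matters whether a composite with zero regret exists. If none does, the best weights depend on the slope of the surrogate effect across the boundary. If one does, a different estimating equation removes the slope. At $m=n$, the first case is polynomially harder for every $s>2$ and $d\ge2$.

As in Xu et al., a composite is scored by its population ITR. Our loss is therefore the cost of choosing the wrong endpoint. It does not include the cost of later fitting a rule to that endpoint.

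Section 2 gives the model and related work, and Section 3 gives two examples. Section 4 derives the estimating equations. Section 5 states the estimators and theorems, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2. Setup

### 2.1 Basic Notation and Assumptions

The outcome dataset $\mathcal D_1$ contains $n$ independent copies of $(A,X,Y)$. The independent surrogate dataset $\mathcal D_2$ contains $m\ge n$ copies of $(A,X,S_0,\dots,S_p)$ from the same population. Here $A$ is binary and $p\ge1$ is fixed. Write $\tau_Y,\tau_{S_0},\dots,\tau_{S_p}$ for the conditional average treatment effects (CATEs).

Positive rescaling of a composite does not change its ITR, and we normalize the weight of $S_0$ to one. For $\beta$ in the closed unit ball of $\mathbb R^p$, the composite $S_0+\sum_i\beta_iS_i$ has CATE $\tau_\beta=\tau_{S_0}+\sum_i\beta_i\tau_{S_i}$. For a fixed budget $\lambda\in(0,1]$, its ITR is
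$$\pi_\beta=\mathbf 1\{\tau_\beta>c_\lambda(\beta)\},\qquad c_\lambda(\beta)=\inf\{c\ge0:P(\tau_\beta(X)>c)\le\lambda\}.$$

Its surrogate gain is $G(\beta)=E[\tau_Y(X)\pi_\beta(X)]$. Its surrogate regret $R(\beta)$ is the largest gain of any rule treating at most a fraction $\lambda$, minus $G(\beta)$. Its surrogate efficiency is $G(\beta)-\lambda E\tau_Y(X)$. All three measures rank composites identically, and we use the **excess surrogate regret**
$$\mathcal E(\beta)=R(\beta)-\inf R=\sup G-G(\beta).$$

Let $J=\lceil s\rceil$. The Hölder ball $\mathcal H^s(L)$ consists of functions whose derivatives up to order $J-1$ are bounded by $L$, and whose derivatives of order $J-1$ are $(s-J+1)$-Hölder with constant $L$.

**Assumption 1 (Design).** Treatment is unconfounded given $X$. The propensity score $e(X)$ is known and lies in $[1/L,1-1/L]$. All outcomes and surrogates are bounded by $L$.

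**Assumption 2 (Smoothness).** The covariate lies in the torus $(\mathbb R/\mathbb Z)^d$, $d\ge2$, and has an unknown density $f\ge1/L$. The density and all CATEs belong to $\mathcal H^s(L)$, where $s>2$.

**Assumption 3 (Nondegenerate optimum).** There is $\beta^*$ with $|\beta^*|\le1/2$ such that, with $c^*=c_\lambda(\beta^*)$:

- (a) $G(\beta^*)-G(\beta)\ge\kappa|\beta-\beta^*|^2$ for all $|\beta|\le1$;
- (b) $|\tau_{\beta^*}-c^*|+|\nabla\tau_{\beta^*}|\ge\kappa$ everywhere;
- (c) if $\lambda<1$, then $c^*\ge\kappa$.

Condition (b) makes the optimal boundary a regular hypersurface. Condition (c) says that a budget, when present, binds strictly.

Let $\mathcal P_1$ be the class of laws satisfying these assumptions. Let $\mathcal P_0\subset\mathcal P_1$ consist of those with $R(\beta^*)=0$, in which case we call the optimal composite **valid**. Constants in $\lesssim$ and $\asymp$ may depend on $(s,d,p,\lambda,L,\kappa)$, which the estimators may use.

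### 2.2 Related Literature

Athey et al. (2025) combine surrogates to predict a long-term outcome, and Yang et al. (2024) use such predictions for targeting. Wang et al. (2023) combine markers to explain an average treatment effect. These criteria differ from the decision criterion of Xu et al. (2025).

The closest minimax results for surrogates are those of Huang, Jiang and Yan (2027). They study the regret of a fitted rule when the primary CATE satisfies a calibration condition in terms of surrogate means, with smoothness at most one. We study the choice of the endpoint, allow budgets, and impose no calibration condition in $\mathcal P_1$.

With known surrogate CATEs and no budget, our problem is a form of maximum score estimation (Manski 1975). The first term in our rates is the square of the rate of Horowitz (1992, 1993). Chen, Lee and Sung (2014) give conditions under which estimated regressors leave the cube-root behavior of maximum score unchanged. We determine the minimax cost of estimating the regressors in our model, including when that cost dominates.

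Our estimating equations are integrals over level sets. Qiao (2021), Chen and Gao (2025), and Chen, Chen and Gao (2025) obtain one-dimensional nonparametric rates for related integrals when smoothness is high relative to dimension. Our results hold for every $s>2$ and $d\ge2$.

The proofs use several established ideas. Estimating Taylor terms from independent folds, and truncating them across resolutions, follows Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996), and Robins et al. (2008). Median amplification goes back to Nemirovsky and Yudin (1983). The lower bounds use correlated sign mixtures (Robins et al. 2009) and moment matching (Lepski, Nemirovski and Spokoiny 1999; Cai and Low 2011). The main additional steps are an integration by parts that makes the Taylor expansion usable on an unknown boundary, and mixtures that keep a composite exactly valid.

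## 3. Two Obstacles to Combining Surrogates

In both examples $X$ is uniform and $\lambda=1$.

**Example 1 (Prediction selects the wrong composite).** Put $\theta=2\pi x_1$ and let
$$\tau_{S_0}=\sin\theta,\qquad\tau_{S_1}=\cos\theta,\qquad\tau_Y=\sin\theta\,(1+\tfrac12\sin2\theta).$$
The weight $\beta=0$ has zero regret. The least squares projection of $\tau_Y$ on the surrogate CATEs is $\sin\theta+\frac14\cos\theta$. It has a different boundary and positive regret. Thus even exact regression on the CATEs can miss a valid composite.

**Example 2 (The slope matters).** Let
$$\tau_{S_0}=a(x_2)\sin2\pi x_1,\qquad \tau_{S_1}=1/4,\qquad \tau_Y=\sin2\pi x_1+w(x_2),$$
with $a$ and $w$ smooth and $a>0$. The ITR of $S_0$ does not depend on $a$, but
$$G'(0)=\frac1{4\pi}\int\frac{w(x_2)}{a(x_2)}\,dx_2 .$$
If $w$ changes sign, the slope $a$ determines whether adding a little of $S_1$ helps or harms. If $w=0$, then $S_0$ is valid and the slope is irrelevant.

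## 4. Estimating Equations for the Optimal Composite

For a function $u$ with a regular zero set, define the surface integral
$$I_u(v)=\int_{\{u=0\}}\frac{v}{|\nabla u|}\,d\mathrm{Area}.$$

For $\lambda<1$, put $\gamma=(\beta,c)$, $u_\gamma=\tau_\beta-c$ and $T=\partial_\gamma u_\gamma$. Add a Lagrange multiplier $y$ and write $\vartheta=(\gamma,y)$. The Lagrangian
$$\mathcal L(\vartheta)=\int(\tau_Y-y)f\,\mathbf 1\{u_\gamma>0\}+y\lambda$$
has gradient
$$M_1(\vartheta)=\Big(I_{u_\gamma}\{(\tau_Y-y)fT\},\ \ \lambda-\int f\,\mathbf 1\{u_\gamma>0\}\Big).$$
Set $\gamma^*=(\beta^*,c^*)$, $y^*=I_{u_{\gamma^*}}(\tau_Yf)/I_{u_{\gamma^*}}(f)$ and $\vartheta^*=(\gamma^*,y^*)$. For $\lambda=1$, fix $c=y=0$, take $\vartheta=\gamma=\beta$, and omit the last equation.

For a valid composite, $\tau_Y-y^*$ vanishes on the whole optimal boundary, so the weights $T_i$ can be changed. Given smooth vector fields $\xi_i$, define $M_0$ by replacing the $i$th surface integral in $M_1$ with
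$$I_{u_\gamma}\{(\tau_Y-y)f\,\xi_i\cdot\nabla u_\gamma\}=-\int\operatorname{div}\{(\tau_Y-y)f\xi_i\}\,\mathbf 1\{u_\gamma>0\}.\tag{1}$$
The equality is the divergence theorem. The right side does not involve the slope of $u_\gamma$.

**Lemma 1.**

(i) On $\mathcal P_1$, we have $\mathcal E(\beta)\lesssim|\beta-\beta^*|^2$. There is a constant $r_0\in(0,1/2]$ such that $|M_1(\vartheta)|\asymp|\vartheta-\vartheta^*|$ whenever $|\vartheta-\vartheta^*|\le r_0$.

(ii) There is a constant $\eta_1>0$ such that the same holds for $M_0$ on $\mathcal P_0$, provided $|\xi_i\cdot\nabla u_{\gamma^*}-T_i|\le\eta_1$ on the optimal boundary for every $i$. Here $r_0$ and the implied constants may also depend on the $C^2$ norms of the fields.

## 5. Estimation and Minimax Rates

Write $d_1=2s+d$ and $d_2=4s+d+1$, and define
$$\begin{aligned}
\varepsilon_0&=n^{-\frac s{2s+1}}+(nm)^{-\frac{2s-1}{d_2}}+m^{-\frac{s^2}{d_1}},\\
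\varepsilon_1&=n^{-\frac s{2s+1}}+(nm)^{-\frac{2s-1}{d_2}}+m^{-\frac{s-1}{2s+1}}+m^{-\frac{4(s-1)}{d_2}}+m^{-\frac{s(s-1)}{d_1}}.
\end{aligned}$$
Let $\varepsilon_j^\pm$ be $\varepsilon_j$ with only its last term multiplied by $(\log m)^{\pm s(s+3)}$.

### 5.1 Estimating Boundary Functionals

The *intensity* of a bounded observable $Z$ is the function $f(x)E[Z\mid X=x]$. Inverse probability weighting shows that $(\tau_Y-y)f$ and $f$ are intensities in $\mathcal D_1$, and that $u_\gamma f$ and $T_if$ are intensities in $\mathcal D_2$. Since $I_u(v)=I_{uf}(vf)$, every coordinate of $M_0$ or $M_1$ has, up to a known additive constant, one of the forms
$$\Psi_0=\int(\mathsf D_0W)\,\mathbf 1\{F_1>0\},\qquad\Psi_1=I_{F_1}(WF_2).$$
Here $W$ is an intensity in $\mathcal D_1$ and $F=(F_1,F_2)$ is a pair of intensities in $\mathcal D_2$. The operator $\mathsf D_0$ is a known linear differential operator of order at most one with smooth coefficients. Let $\mathsf D_1$ be the identity.

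We now construct an estimator of $\Psi_j$. We may assume that $n$ exceeds a constant. By discarding surrogate data, we may also assume $m\le n^{d_1/(2s+1)}$ if $j=0$, and $m\le n^{C}$ for a large constant $C$ if $j=1$. This does not change the order of $\varepsilon_j^+$.

**Scales.** Put $\omega=(\log m)^{-(J+1)}$, $n_0=n$ and $n_1=m$. Rounding each up to a power of $1/2$, set
$$\bar h=(\log m/m)^{1/d_1},\qquad t=\max\{n_j^{-1/(2s+1)},\ \bar h^s/\omega\}.$$
Then $t\le\bar h$ and $t^{s-j}\lesssim\varepsilon_j^+$.

**Smoothing.** Take a smooth kernel supported in the ball of radius $1/4$, with integral one and vanishing moments of orders $1,\dots,J$. Write $v_h$ for the convolution of $v$ with this kernel at bandwidth $h$. For an intensity, $v_h$ has an unbiased sample-average estimator $\hat v_h$.

Let $\Theta$ be smooth and nondecreasing, equal to $0$ below $-1$ and to $1$ above $1$. Put $\Theta_t(z)=\Theta(z/t^s)$ and
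$$\Phi_0(z_1,z_2)=\Theta_t(z_1),\qquad\Phi_1(z_1,z_2)=z_2\Theta_t'(z_1).$$

**Expansion.** Split $\mathcal D_2$ into $K+1$ equal folds, where $K=J-j$. Use one fold for a pilot $\hat F$ at bandwidth $\bar h$. Decompose over dyadic scales:
$$W_t=\sum_{t\le h\le1}W^{[h]},\qquad \delta:=F_t-\hat F=\sum_{t\le h\le\bar h}\delta^{[h]}.$$
The coarsest pieces are $W^{[1]}=W_1$ and $\delta^{[\bar h]}=F_{\bar h}-\hat F$. The others are $W^{[h]}=W_h-W_{2h}$ and $\delta^{[h]}=F_h-F_{2h}$. Let $\hat W^{[h]}$ and $\hat\delta_i^{[h]}$ be their conditionally unbiased estimators, the latter from the $i$th remaining fold. Define the multilinear forms
$$\mathcal T_k(v_0,\dots,v_k)=\frac1{k!}\int(\mathsf D_jv_0)\,\Phi_j^{(k)}(\hat F)[v_1,\dots,v_k].$$

For scales $\mathbf h=(h_0,\dots,h_k)$ and nonempty $\mathcal A\subset\{0,\dots,k\}$, put
$$g_{\mathcal A}=\min_{i\in\mathcal A}h_i,\qquad V_{\mathcal A}=g_{\mathcal A}^{d-1}\prod_{i\in\mathcal A}(N_ih_i^{d_1})^{-1},$$
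where $N_0=n$ and $N_i=m$ for $i\ge1$. These quantities compare the variance of an estimated term with its largest possible squared size.

**Definition 1.** The estimator $\hat\Psi_j$ is
$$\int(\mathsf D_j\hat W_{n^{-1/(2s+1)}})\,\Phi_j(\hat F)+\sum_{k=1}^K\ \sum_{\mathbf h:\ \max_{\mathcal A}V_{\mathcal A}\le1}\mathcal T_k\big(\hat W^{[h_0]},\hat\delta_1^{[h_1]},\dots,\hat\delta_k^{[h_k]}\big),$$
truncated to a fixed interval containing all possible values of $\Psi_j$.

**Proposition 1.** Let $s>2$, $d\ge2$ and $m\ge n$. Suppose that $W,F_1,F_2\in\mathcal H^s(C)$ and $|F_1|+|\nabla F_1|\ge1/C$. Suppose also that $C$ bounds the observables, the density, and the $C^{J+1}$ norms of the coefficients of $\mathsf D_0$. Then
$$E(\hat\Psi_j-\Psi_j)^2\lesssim(\varepsilon_j^+)^2,\qquad j=0,1,$$
with a constant depending only on $(s,d,C)$.

### 5.2 Upper Bounds

**Definition 2.** For the class $\mathcal P_j$, construct $\hat\beta_j$ as follows.

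1. On half of each dataset, estimate $(f,f\tau_Y,f\tau_{S_0},\dots,f\tau_{S_p})$ with a small fixed bandwidth. Choose the closest member $\tilde P$ of a fixed, sufficiently fine, finite net of $\mathcal P_j$ in the supremum distance on these functions. Let $\tilde\vartheta$, $\tilde u$ and $\tilde T$ be the values of $\vartheta^*$, $u_{\gamma^*}$ and $T$ under $\tilde P$.
2. If $j=0$, let $\xi_i$ be a mollification of $\tilde T_i\nabla\tilde u/\max(|\nabla\tilde u|^2,\kappa^2/4)$ at a small fixed bandwidth.
3. Split the remaining data into $2p+5$ blocks. On each block, estimate $M_j(\vartheta)$ by Definition 1, for $\vartheta$ on a grid of mesh $\varepsilon_j^+$ in the ball of radius $r_0/2$ about $\tilde\vartheta$.
4. Choose the grid point that minimizes the median over blocks of $|\hat M_j(\vartheta)|$, and return its $\beta$ component.

**Theorem 1.** For $j\in\{0,1\}$, all sufficiently large $n$, and all $m\ge n$,
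$$\sup_{P\in\mathcal P_j}E_P\,\mathcal E(\hat\beta_j)\lesssim(\varepsilon_j^+)^2 .$$

### 5.3 Lower Bounds

**Theorem 2.** Suppose $L$ is sufficiently large and $\kappa$ sufficiently small, depending on $(s,d,p,\lambda)$. For $j\in\{0,1\}$, all sufficiently large $n$, and all $m\ge n$,
$$\inf_{\hat\beta}\sup_{P\in\mathcal P_j}E_P\,\mathcal E(\hat\beta)\gtrsim(\varepsilon_j^-)^2 .$$
This holds even with uniform covariates, $e\equiv1/2$, and binary outcomes and surrogates. The term $n^{-2s/(2s+1)}$ remains a lower bound when the law of the surrogate data is known.

Comparing exponents gives the amount of surrogate data needed to reach that benchmark.

**Corollary 1.** Under the conditions of Theorem 2, let $m=\lceil n^\alpha\rceil$ with $\alpha\ge1$, and put
$$\begin{aligned}
\alpha_0&=\max\Big\{\frac{s(d+1)+1}{4s^2-1},\ \frac{d_1}{s(2s+1)}\Big\},\\
\alpha_1&=\max\Big\{\frac{s(d+1)+1}{4s^2-1},\ \frac s{s-1},\ \frac{sd_2}{4(s-1)(2s+1)},\ \frac{d_1}{(s-1)(2s+1)}\Big\}.
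\end{aligned}$$
The minimax excess regret on $\mathcal P_j$ is of order $n^{-2s/(2s+1)}$ if $\alpha>\alpha_j$. It is polynomially larger if $\alpha<\alpha_j$.

Since $\alpha_1>1$, samples of comparable size never reach the benchmark on $\mathcal P_1$. For example, take $s=3$ and $d=12$, so that the benchmark is $n^{-6/7}$. At $m=n$, the minimax rate is $n^{-4/5}$ when a valid composite exists and $n^{-4/7}$ in general. The thresholds are $\alpha_0=8/7$ and $\alpha_1=3/2$.

## 6. Discussions

In this model, a decision-optimal composite can be learned without observing the surrogates and the outcome on the same units. With abundant surrogate data, the exponent for the outcome sample is that of a one-dimensional problem. The dimension of the covariates, and any imperfection of the best composite, determine how abundant the surrogate data must be.

Several questions remain. The logarithmic factor in the last term of each rate is undetermined. The estimators use the smoothness and class constants, and the faster one presumes validity. They establish attainability, and we have not studied their finite-sample performance. The results also do not cover unknown propensity scores, nonlinear composites, a growing number of surrogates, or boundaries that meet the edge of the covariate support.

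---

# Supplementary Material

## S1. Auxiliary Lemmas

Write $\|v\|_{(i)}$ for the largest supremum norm of an $i$th-order partial derivative. For $v\in\mathcal H^s(C)$ we use the standard kernel bounds
$$\|v_h-v\|_{(i)}\lesssim h^{s-i}\ \ (i<s),\qquad\|v_h-v_{2h}\|_{(i)}\lesssim h^{s-i},\qquad\|v_h\|_{(i)}\lesssim1+h^{s-i}.\tag{S1}$$
Conversely, if $h\le1$ and $\|v\|_{(i)}\lesssim h^{s-i}$ for all $i\le J$, then $v$ has bounded Hölder norm, by interpolation.

### S1.1 Regular level sets

**Lemma S1.** Let $u_0\in\mathcal H^s(C)$ satisfy $|u_0|+|\nabla u_0|\ge1/C$. The following statements hold uniformly for $u$ in a fixed $C^1$ neighborhood of $u_0$.

(a) We have $I_u(\mathbf 1_{B(x,r)})\lesssim r^{d-1}$. If $u_0$ has a zero, then $I_u(1)\gtrsim1$.

(b) We have $|I_u(v)-I_{u_0}(v_0)|\lesssim\|v-v_0\|_\infty+\|v_0\|_{C^1}\|u-u_0\|_{C^1}$.

(c) Suppose $u=u_\gamma$ is affine in $\gamma$, with coefficients in $\mathcal H^s(C)$. For fixed continuous $v$,
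$$\partial_\gamma\int v\,\mathbf 1\{u_\gamma>0\}=I_{u_\gamma}(v\,\partial_\gamma u_\gamma).$$
If $v(x,\gamma)$ is bounded with bounded Hölder first derivatives, then so is $\gamma\mapsto I_{u_\gamma}(v)$, possibly with a smaller Hölder exponent.

*Proof.* Use a smooth partition of unity $\{\phi_a\}$ on cubes of small fixed side. Consider a cube that meets $\{|u_0|\le\eta\}$, for a sufficiently small constant $\eta$. On a fixed enlargement of this cube, one partial derivative $\partial_iu$ has constant sign and is bounded away from zero. There the zero set is a graph $x_i=z(x')$, and its contribution to $I_u(v)$ is
$$\int\frac{\phi_av}{|\partial_iu|}(x',z(x'))\,dx'.\tag{S2}$$
This gives (a). The graphs for $u$ and $u_0$ differ by $O(\|u-u_0\|_\infty)$, which gives (b). For (c), the implicit function theorem gives $\partial_\gamma z=-\partial_\gamma u/\partial_iu$. Differentiating (S2) involves at most second derivatives of $u$, and these are Hölder because $s>2$. ∎

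We also use the coarea formula $\int v\,\phi(u)=\int\phi(a)I_{u-a}(v)\,da$.

### S1.2 Proof of Lemma 1

By Lemma S1(c), $M_0$ and $M_1$ have uniformly continuous Jacobians near $\vartheta^*$. It suffices to show that they vanish at $\vartheta^*$ and that their Jacobians there have bounded inverses.

(i) For $\lambda=1$, we have $M_1=\nabla G$, and Assumption 3(a) gives both facts.

For $\lambda<1$, let $\Lambda(\gamma)=\int f\mathbf 1\{u_\gamma>0\}$. Since $c^*>0$, we have $\Lambda(\gamma^*)=\lambda$. The boundary is therefore nonempty, and $-\partial_c\Lambda\gtrsim1$. Near $\beta^*$, the threshold $c_\lambda(\beta)$ is the $C^2$ solution of $\Lambda=\lambda$, and
$$G(\beta)=\mathcal L(\beta,c_\lambda(\beta),y^*).$$
The definition of $y^*$ gives $\partial_c\mathcal L(\vartheta^*)=0$. Then $\nabla G(\beta^*)=0$ gives $M_1(\vartheta^*)=0$.

The Jacobian at $\vartheta^*$ is
$$\begin{pmatrix}\partial_\gamma^2\mathcal L&-\nabla\Lambda\\-\nabla\Lambda^\top&0\end{pmatrix}.$$
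By the chain rule and Assumption 3(a), $\partial_\gamma^2\mathcal L$ is uniformly negative definite on $(\nabla\Lambda)^\perp$. Also $|\nabla\Lambda|\gtrsim1$, and all entries are bounded. Hence the inverse is bounded.

In both cases $G$ is bounded and has bounded second derivatives near its stationary point $\beta^*$. This proves the bound on $\mathcal E$.

(ii) Every boundary point lies in the closure of both $\{u_{\gamma^*}>0\}$ and $\{u_{\gamma^*}<0\}$. If $\tau_Y$ took two values on the boundary, exchanging small sets of equal probability would improve the rule, contradicting validity. If $\lambda=1$, a nonzero boundary value would allow an improvement by adding or removing a small set. Thus $\tau_Y=y^*$ on the boundary, where $y^*=0$ if $\lambda=1$. It follows that $M_0(\vartheta^*)=0$.

Now differentiate (S2) at $\vartheta^*$. Only the derivative of the vanishing factor $\tau_Y(x',z(x'))-y$ contributes. The Jacobians of $M_0$ and $M_1$ therefore differ by $O(\eta_1)$, with a constant independent of the fields. Take $\eta_1$ small. ∎

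### S1.3 Integration by parts

For a smooth pair $U=(U_1,U_2)$ close to $F$ in $C^1$, define
$$\nu_U(dx)=\{1+\Theta_t'(U_1(x))\}\,dx.$$
Lemma S1(a) and the coarea formula give the first of the following bounds. The second is immediate for $j=1$ and follows by one integration by parts for $j=0$:
$$\nu_U(B(x,r))\lesssim r^{d-1},\qquad\Big|\int(\mathsf D_jv)\Phi_j(U)\Big|\lesssim\int|v|\,d\nu_U.\tag{S3}$$

**Lemma S2.** Suppose also that $\|\nabla U\|_{(i)}\lesssim\varrho^{-i}$ for $0\le i\le J$, where $\varrho\le1$. Let $k\ge1$ and $k'=k-1+j\le J$. For each $k$th-order partial derivative $\partial\Phi_j$, there are functions $c_\alpha$ such that, for every smooth $v$,
$$\int v\,(\partial\Phi_j)(U)=\sum_{|\alpha|\le k'}\int c_\alpha\,\partial^\alpha v\,d\nu_U,\qquad|c_\alpha|\lesssim\varrho^{|\alpha|-k'}.$$

*Proof.* The derivative is zero or has the form $U_2^a\Theta_t^{(l)}(U_1)$, with $a\in\{0,1\}$ and $1\le l\le k'+1$. Near its support, $|\nabla U_1|\gtrsim1$. The field $\mathbf n=\nabla U_1/|\nabla U_1|^2$ has $i$th derivatives of size $O(\varrho^{-i})$ there. For $l\ge2$,
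$$\int v\,\Theta_t^{(l)}(U_1)=-\int\operatorname{div}(v\mathbf n)\,\Theta_t^{(l-1)}(U_1).$$
Apply this identity $l-1$ times, starting from $vU_2^a$, and use Leibniz's rule. ∎

### S1.4 Summing over scales

For a tuple $\mathbf h$ as in Section 5.1, put
$$g=\min_{0\le i\le k}h_i,\qquad B=g^{1-k-j}\,h_0^{s-1+j}\prod_{i=1}^kh_i^s,\qquad Q_{\mathcal A}=B\min(1,V_{\mathcal A})^{1/2}.$$

**Lemma S3.** The sum of $Q_{\mathcal A}$ over $1\le k\le K$, all tuples, and all nonempty $\mathcal A$ is $O(\varepsilon_j^+)$.

*Proof.* There are $O(1/\omega)$ summands, so those of size $O(\omega\varepsilon_j^+)$ can be ignored. We repeatedly use $\bar h^s/t\le\omega$ and $\log m\asymp\log n$.

If $\mathcal A=\{0\}$, then $B\le\omega^kh_0^s$. Hence
$$Q_{\mathcal A}\le\omega^k\min\{h_0^s,(nh_0)^{-1/2}\}\le\omega\, n^{-s/(2s+1)}.$$
Assume from now on that $r=|\mathcal A\setminus\{0\}|\ge1$.

*Step 1: reduction to two variables.* Put $q=|\mathcal A|-1$ and $\iota=j\mathbf 1\{0\notin\mathcal A\}$. Let $N=nm^q$ if $\iota=0$, and $N=m^{q+1}$ if $\iota=1$. Let $H$ be the product of the scales in $\mathcal A$ with one smallest scale omitted, so that $H\ge g_{\mathcal A}^q$. Define
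$$\Pi(x,H)=x^{s-q-\iota}H^s\min\{1,(Nx^{2s+1}H^{d_1})^{-1/2}\}.$$
We claim that
$$Q_{\mathcal A}\le\max\{\omega^{k-1}t^{s-j},\ \omega^{k-r}\Pi(g_{\mathcal A},H)\}.\tag{S4}$$

Since $m\ge n$, we have $V_{\mathcal A}\le(Ng_{\mathcal A}^{2s+1}H^{d_1})^{-1}$.

Suppose first that $g=g_{\mathcal A}$. Each positive index outside $\mathcal A$ contributes a factor $h_i^s/g\le\omega$. Use $h_0^{j-1}\le g^{j-1}$ if $0\in\mathcal A$, and $h_0^{s-1+j}\le1$ otherwise. This bounds $Q_{\mathcal A}$ by the second entry in (S4).

Suppose instead that $g<g_{\mathcal A}$. Then some scale outside $\mathcal A$ equals $g$. In the numerator of $B$, bound every other scale outside $\mathcal A$ by its upper limit, $\bar h$ or $1$. The resulting bound is a multiple of a power of $g\in[t,g_{\mathcal A}]$, so it is largest at an endpoint. At $t$ it is at most the first entry in (S4). At $g_{\mathcal A}\le\bar h$, the previous paragraph bounds it by the second.

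*Step 2: bounds on $\Pi$.* If $q=0$, then $\iota=j$ and $Nt^{2s+1}\ge1$. Thus
$$\Pi(x,1)\le t^{s-j}(t/x)^{1/2}\qquad(x\ge t).\tag{S5}$$

For $q\ge1$, define
$$x_*=N^{-1/(2s+1+qd_1)},\qquad\Pi_*=x_*^{s-\iota+q(s-1)},$$
$$H_x=(Nx^{2s+1})^{-1/d_1},\qquad\bar\Pi(x)=x^{s-q-\iota}H_x^s.$$
Direct substitution gives
$$\Pi(x,H)\le\Pi_*(x_*/x)^{1/2}(x^q/H)^{d/2}\qquad(x\ge x_*),\tag{S6}$$
$$\Pi(x,H)=\bar\Pi(x)\min\{(H/H_x)^s,(H_x/H)^{d/2}\}.\tag{S7}$$
The function $\bar\Pi$ is a multiple of a power of $x$, and $\bar\Pi(x_*)=\Pi_*$.

If $\iota=j$, then $Nt^{2s+1}\ge m^q$, so $\bar\Pi(t)\le t^{s-j}\omega^q$. Otherwise $j=1$ and $\iota=0$. In that case $Nt^{2s+1}\ge nm^{q-1}$, so $\bar\Pi(t)\le t^{s-1}\omega^{q-1}n^{-s/d_1}$. In either case,
$$\bar\Pi(t)\lesssim\omega t^{s-j},\qquad \sup_{x\ge t,\ H\ge x^q}\Pi(x,H)\lesssim\Pi_*+\omega t^{s-j}.\tag{S8}$$

For $q=1$, the quantity $\Pi_*$ equals $(nm)^{-(2s-1)/d_2}$ if $\iota=0$, and $m^{-4(s-1)/d_2}$ if $\iota=1$. In each case it is a term of $\varepsilon_j^+$.

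For $q\ge2$, it is smaller than the corresponding term by a positive power of $m$. Indeed, $2s+1+qd_1<qd_2$. When $\iota=1$, combine this with $(q+1)^2\ge4q$. When $\iota=0$, combine it with
$$N\ge(nm)^{(q+1)/2},\qquad s+q(s-1)\ge\frac{(q+2)(2s-1)}3,\qquad(q+1)(q+2)\ge6q.$$
The middle inequality is equivalent to $(q-1)(s-2)\ge0$.

*Step 3: the remaining sums.* By (S4), (S5) and (S8), every summand with $k\ge2$ and either $r<k$ or $q\ge2$ is $O(\omega\varepsilon_j^+)$. Three families remain:
$$(k,\mathcal A)=(1,\{1\}),\qquad(1,\{0,1\}),\qquad(2,\{1,2\}).$$
In the second family, $Q_{\mathcal A}\le\Pi(g_{\mathcal A},H)$. In the other two, $g\ge h_0g_{\mathcal A}$ gives $Q_{\mathcal A}\le h_0^{s-k}\Pi(g_{\mathcal A},H)$. The sum over $h_0$ is bounded because $s>2$.

The first family now sums to $O(t^{s-j})$ by (S5). In the other two, $q=1$, and we sum over dyadic $t\le x\le H$. By (S6), the part with $x\ge x_*$ is $O(\Pi_*)$. By (S7), the rest is $O(\sum_{t\le x<x_*}\bar\Pi(x))$. If $\bar\Pi$ is strictly increasing, this is a geometric sum of order $\Pi_*$. Otherwise it is $O(\bar\Pi(t)\log m)=O(t^{s-j})$. ∎

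## S2. Proofs of the Upper Bounds

### S2.1 Proof of Proposition 1

*Step 1: the pilot.* Bernstein's inequality and a union bound over a polynomially fine grid give, with probability $1-O(m^{-2})$,
$$\|\hat F-F_{\bar h}\|_{(i)}\lesssim\bar h^{s-i},\qquad 0\le i\le J+1.$$
The complementary event is negligible because the estimator is truncated. Condition on a pilot satisfying these bounds. By (S1), every piece $W^{[h]}$ and $\delta^{[h]}$ has $i$th derivatives of size $O(h^{s-i})$.

*Step 2: smoothing.* We have
$$\Psi_j=\int(\mathsf D_jW)\Phi_j(F_t)+O(t^{s-j}).$$
For $j=0$, the integrands differ only where $|F_1|\lesssim t^s$, a set of measure $O(t^s)$. For $j=1$, use the coarea formula, Lemma S1(b), and $\|F_t-F\|_{C^1}\lesssim t^{s-1}$. Applying (S3) to $W-W_t$ then yields
$$\Psi_j=\int(\mathsf D_jW)\Phi_j(\hat F)+\int(\mathsf D_jW_t)\{\Phi_j(F_t)-\Phi_j(\hat F)\}+O(t^{s-j}).\tag{S9}$$

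*Step 3: the Taylor remainder.* Put $\varrho=t^{(J+1-s)/J}$. Then $\varrho\le t^{1/s}$, because $(s-1)(J-s)\ge0$. For $U=\hat F+a\delta$ with $a\in[0,1]$, and $0\le i\le J$,
$$\|\nabla U\|_{(i)}+\|\mathsf D_jW_t\|_{(i)}\lesssim1+t^{s-1-i}\lesssim\varrho^{-i}.$$

We also have $\|\delta\|_{(i)}\lesssim t\varrho^{-i}$ for $i\le J$. For $i<s$, this follows from $\bar h^{s-i}\le t^{1-i/s}$. For $i=J$, it follows from $t^{s-J}=t\varrho^{-J}$.

Apply Lemma S2 with $k=K+1$ to the integral form of the Taylor remainder. The remainder is $O(t^{K+1}\varrho^{-J})=O(t^{s-j})$. Thus the second integral in (S9) equals
$$\sum_{k=1}^K\sum_{\mathbf h}\mathcal T_k(W^{[h_0]},\delta^{[h_1]},\dots,\delta^{[h_k]})+O(t^{s-j}).$$

*Step 4: the size and variance of each term.* Apply Lemma S2 with $U=\hat F$ and $\varrho=\bar h\ge g$. It writes $\mathcal T_k$ as a bounded number of integrals against $\nu=\nu_{\hat F}$. The derivatives and coefficients together cost at most $g^{1-k-j}$, and $\mathsf D_j$ costs at most $h_0^{j-1}$. Each population term is therefore $O(B)$.

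Expand the estimated term into its mean and components indexed by nonempty sets $\mathcal A$. In component $\mathcal A$, the arguments in $\mathcal A$ are centered sample averages and the other arguments are their means. The samples are independent, and centering an argument is an orthogonal projection. The second moment of this component is thus at most a constant times $\prod_{i\in\mathcal A}N_i^{-1}$ times the second moment obtained by using one uncentered observation for each $i\in\mathcal A$.

Apart from the derivative costs already counted, one observation at scale $h$ is bounded by a constant times $h^{-d}\mathbf 1\{|x-X|\le h\}$. The expected product of these bounds at $x$ and $x'$ is $O(h^{-d})\mathbf 1\{|x-x'|\le2h\}$. By (S3),
$$(\nu\otimes\nu)\{|x-x'|\le2g_{\mathcal A}\}\lesssim g_{\mathcal A}^{d-1}.$$
Hence component $\mathcal A$ has second moment $O(B^2V_{\mathcal A})$.

Whether a term is retained or omitted in Definition 1, its root mean squared error is therefore $O(\sum_{\mathcal A}Q_{\mathcal A})$. Minkowski's inequality and Lemma S3 bound the total by $O(\varepsilon_j^+)$.

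Finally, consider the estimator of the first integral in (S9). By (S3) and the same variance calculation, it has bias $O(h^s)$ and variance $O((nh)^{-1})$, where $h=n^{-1/(2s+1)}$. ∎

### S2.2 Proof of Theorem 1

*Step 1: localization.* The finite net exists by the Arzelà–Ascoli theorem. For any fixed $\eta>0$, a sufficiently small bandwidth and fine net make the density and CATEs of $\tilde P$ lie within $\eta$ of the truth in supremum norm. The exceptional probability is $O(e^{-n/C})$. Interpolation gives closeness in $C^1$ as well.

Near $c^*$, the variable $\tau_{\beta^*}(X)$ has a bounded density. If $\lambda<1$, this density is also bounded below, by Lemma S1(a). Replacing $P$ by $\tilde P$ therefore changes the threshold and the gain at $\beta^*$ by $O(\eta)$. The same holds at the optimizer $\tilde\beta$ of $\tilde P$, by symmetry. Consequently,
$$\kappa|\tilde\beta-\beta^*|^2\le G(\beta^*)-G(\tilde\beta)\le\tilde G(\beta^*)-\tilde G(\tilde\beta)+O(\eta)\le O(\eta).$$
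The optimal thresholds are then close by the same density bound. The multipliers are close by Lemma S1(b).

Choose the constants in the following order: first the mollification bandwidth, small relative to $\eta_1$; then $r_0$; then $\eta$. This ensures the condition of Lemma 1(ii) when $j=0$, and gives $|\tilde\vartheta-\vartheta^*|\le r_0/4$. Condition on such a pilot.

*Step 2: the grid search.* For small $r_0$, every grid point has a uniformly regular boundary. Proposition 1 and $\varepsilon_0^+\le\varepsilon_1^+$ give
$$E|\hat M_j(\vartheta)-M_j(\vartheta)|^2\lesssim\varepsilon^2,\qquad\varepsilon=\varepsilon_j^+.$$
Let $Z(\vartheta)$ be the absolute difference between the median of $|\hat M_j(\vartheta)|$ and $|M_j(\vartheta)|$. An error in the median requires errors in at least $p+3$ independent blocks. Chebyshev's inequality therefore gives
$$P\{Z(\vartheta)>x\varepsilon\}\lesssim x^{-2p-6}.$$

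The grid point $\vartheta_0$ nearest $\vartheta^*$ has $|M_j(\vartheta_0)|\lesssim\varepsilon$. Let $x$ exceed a large constant, and suppose the selected point satisfies $|\hat\vartheta-\vartheta^*|>x\varepsilon$. By Lemma 1, one of the following must occur:

- $Z(\vartheta_0)\gtrsim x\varepsilon$;
- $Z(\vartheta)\gtrsim|\vartheta-\vartheta^*|$ at some grid point farther than $x\varepsilon$ from $\vartheta^*$.

The grid has dimension at most $p+2$, so a union bound gives probability $O(x^{-p-4})$. Integrating this tail yields $E|\hat\vartheta-\vartheta^*|^2\lesssim\varepsilon^2$. Lemma 1(i) completes the proof, since $\mathcal E$ is bounded and pilot failure is negligible. ∎

## S3. Proof of Theorem 2

### S3.1 A family of experiments

Let $X$ be uniform and $e\equiv1/2$. Give each outcome and surrogate values in $\{\pm1\}$, conditionally independently, with mean $(a-1/2)\tau$ in arm $a$. Multiplying a response by $2A-1$ produces a sufficient sign with conditional mean $\tau/2$.

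Write $x=(x',x_d)$. If $\lambda<1$, set $\lambda'=\lambda$ and $c=1/4$. If $\lambda=1$, set $\lambda'=1/2$ and $c=0$. Let $r=\min(\lambda',1-\lambda')/8$.

Choose a smooth periodic function $g_0$, bounded by $1/4$, that is positive on $(0,\lambda')$ and negative on $(\lambda',1)$. Require $g_0(z)=z=-g_0(\lambda'+z)$ for $|z|\le r$. Let $\zeta$ be a smooth $[0,1]$-valued cutoff supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Write $\zeta_h=\zeta(x_d/h)$.

For $u$ supported in $\{|x_d|\le r/2\}$, put $u^\sharp(x)=u(x',x_d)-u(x',x_d-\lambda')$. Let $\psi_1=1$ and $\psi_i=\sin\{2\pi(i-1)x_1\}$ for $i\ge2$. For a small constant $\eta>0$, define
$$\tau_{S_0}=c+g_0(x_d)+u^\sharp,\qquad\tau_{S_i}=\eta(\psi_i\zeta_r)^\sharp,\qquad\tau_Y=c+g_0(x_d)+(w\zeta_r+v)^\sharp.$$
Here $w$ is either $0$ or $\frac14\cos2\pi x_1$. Only $u$ and $v$ will vary between hypotheses, so $S_1,\dots,S_p$ carry no information. In every construction, $u$ and $v$ have bounded Hölder norms and tend uniformly to zero in $C^2$.

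For $|\beta|\le1$, the function $\tau_\beta-c$ crosses zero once in the slab $|x_d|\le r$, at some $x_d=z_\beta(x')\in(-r/4,r/4)$. In the slab around $\lambda'$ its signs are reversed. The treated volume is thus exactly $\lambda'$, and $c_\lambda(\beta)=c$.

Up to a term independent of $\beta$, the gain is $2\iint_{z_\beta}^r(x_d+w\zeta_r+v)\,dx_d\,dx'$. Therefore
$$\nabla G(\beta)=2\eta\int\psi\,\frac{z_\beta+w+v(x',z_\beta)}{1+\partial_du(x',z_\beta)}\,dx'.\tag{S10}$$
Differentiating again gives
$$\nabla^2G=-2\eta^2\operatorname{diag}(1,\tfrac12,\dots,\tfrac12)+o(1)$$
uniformly in $\beta$. Also $\nabla G(0)=o(1)$, since $\int\psi w=0$. For large $n$, all these laws therefore belong to $\mathcal P_1$, and
$$\beta_1^*=\frac{\partial_1G(0)}{2\eta^2}+o(|\nabla G(0)|).\tag{S11}$$

If $w=0$ and $x_d+v$ vanishes on the graph of some $z_\beta$, then $\pi_\beta=\mathbf 1\{\tau_Y>c\}$. In that case $\beta^*=\beta$ and the law belongs to $\mathcal P_0$.

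We use Le Cam's method. Suppose two priors give data laws at total variation distance at most $1/4$. Suppose also that, with probability tending to one, they place $\beta_1^*$ in sets a distance $\Delta$ apart. Then Assumption 3(a) makes the minimax excess regret at least a constant times $\Delta^2$.

We may give the estimator Poisson samples with means $2n$ and $2m$, since these contain the original samples with probability tending to one. Data in disjoint regions are then independent given the parameter.

Suppose a sign has conditional mean $\mu+\theta\phi$, bounded away from $\pm1$, and the sample has mean size $2N$. Its likelihood ratio $\mathsf L_\theta$ against $\theta=0$ satisfies
$$E_0\mathsf L_\theta\mathsf L_{\theta'}=e^{\theta\theta'\mathcal I},\qquad\mathcal I=2N\int\frac{\phi^2}{1-\mu^2}.\tag{S12}$$
For two independent samples, the quantities $\mathcal I$ add. Below, $\rho>0$ is a sufficiently small constant.

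### S3.2 Two indistinguishability lemmas

For dyadic $h$, let $\chi_k(x')=\chi(x'/h-k)$, where $\chi$ is smooth and supported in $(-1,1)^{d-1}$, and $\sum_k\chi_k^2=1$. Let $\theta_k$ be independent uniform signs.

Call a perturbation *multilinear* if it is a sum, over nonempty index sets $\mathcal K$, of terms $a_{\mathcal K}(x)\prod_{k\in\mathcal K}\theta_k$. We require $a_{\mathcal K}=O(\rho h^s)$, supported where $|x_d|\le h$ and $x'$ lies in the support of every $\chi_k$, $k\in\mathcal K$.

**Lemma S4.** Suppose the samples have sizes $N$ and $N'$ before Poissonization, both have multilinear perturbations, and $Nh^{d_1}\le1$. Deleting the perturbation of the sample of size $N$ changes the mixture law of the data in total variation by
$$O\big(\rho^2\{N(N+N')h^{d_2}\}^{1/2}\big).$$

*Proof.* Color the indices by their coordinate parities. There are $2^{d-1}$ colors, and supports of the same color are disjoint. Delete the monomials involving each color in turn.

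At a given step, condition on the signs of all other colors. The two experiments are then products over the supports of the current color, each taken together with its mirrored copy. Within one support, the means are affine in a single sign.

Write the likelihood ratios of the two samples as $a\pm b$ and $a'\pm b'$. We must compare $aa'+bb'$ with $a'$. Their squared Hellinger distance is at most
$$E_0\frac{\{(a-1)a'+bb'\}^2}{a'}\le2E_0(a-1)^2+2E_0b^2\,E_0\frac{b'^2}{a'}.$$
By (S12), $E_0(a-1)^2=\cosh\mathcal I-1$ and $E_0b^2=\sinh\mathcal I$, where $\mathcal I\lesssim\rho^2Nh^{d_1}$. Moreover,
$$E_0\frac{b'^2}{a'}\le E_0\big(\sqrt{a'+b'}-\sqrt{a'-b'}\big)^2\lesssim\rho^2N'h^{d_1},$$
by subadditivity of squared Hellinger distance over observations.

Sum over the $O(h^{1-d})$ supports and use $2d_1-d+1=d_2$. The triangle inequality over colors gives the result. ∎

The next lemma hides the sign of an oscillation that follows the boundary at every point.

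**Lemma S5.** Let $h\asymp(\log m/m)^{1/d_1}$, $\ell=4\lceil\log m\rceil$ and $t=2\rho h^s/(\pi\ell)$. There is a random function $b(x')$, with $\|b\|_{(i)}\lesssim\rho h^{s-i}$ for each $i$, that has the following property. Start from $u=v=\zeta_hb$, and add to one of them
$$\pm t^s\zeta_h\,a(x')\cos\{(x_d+b)/t+\varphi\},$$
where $|a|\le1$ and $\varphi$ are fixed. The total variation distance between the two mixture laws tends to zero.

*Proof.* *The prior.* Fix a large integer $k_0$, depending on $(s,d)$, and put $r_i=16^{-i}h$ for $1\le i\le k_0^2$. For each $i$, take a maximal $r_i/2$-separated set in the $x'$ torus. At each of its points, place a rescaled smooth bump $\chi_B$ that equals one within distance $r_i$ and vanishes beyond distance $2r_i$. This family has bounded overlap. Set
$$b=\rho h^s\sum_B\theta_B\chi_B,$$
where the $\theta_B$ are independent averages of $\ell$ uniform signs. Let $\sigma_B$ be the product of the signs in $\theta_B$.

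We use two facts. First, the laws of $\theta_B$ given $\sigma_B=1$ and given $\sigma_B=-1$ have equal moments of order below $\ell$, since each monomial of lower degree omits one of the signs. Second, where $\chi_B=1$, the contribution of $B$ to $b/t$ is $\pi\ell\theta_B/2$. Because $4$ divides $\ell$, this contribution multiplies the cosine by $\sigma_B$.

*Special observations.* In the sample containing the oscillation, independently mark each observation in the two slabs of half-width $h$ as special with probability $t^s$. Give a special sign the mean
$$\pm\tfrac12\big[\zeta_h\,a\cos\{(x_d+b)/t+\varphi\}\big]^\sharp.$$
Give an ordinary sign in these slabs the nonoscillating part of $\tau/2$, divided by $1-t^s$. Forgetting the marks recovers the original experiment, so it suffices to bound the distance with the marks revealed. All ordinary means, in both samples, are affine in the coefficients $\theta_B$.

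The special locations are independent of the coefficients and of the hypothesis. Their expected number above an $x'$ cube of side $h$ is
$$O(mh^dt^s)=O(h^{s(s-2)}\log m),$$
which is polynomially small because $s>2$. Join two special locations if their $x'$ coordinates are within distance $h$. The expected number of connected $(k_0+1)$-tuples is $O(h^{1-d}(mh^dt^s)^{k_0+1})$. For large $k_0$, every component therefore has at most $k_0$ points with probability tending to one.

*Selecting disjoint bumps.* Such a component has fewer than $k_0^2$ pairwise distances. Hence one of the disjoint intervals $(r_i/2,8r_i]$ contains none of them. Being within distance $r_i/2$ is then an equivalence relation on the component.

For each class, select a bump of scale $r_i$ whose center is within $r_i/2$ of one member. This bump equals one on the entire class. Different classes are more than $8r_i$ apart, and different components are more than $h$ apart. Thus all selected bumps have disjoint supports.

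*Comparing the laws.* Condition on the special locations, on the unselected coefficients, and on $\pm\sigma_B$ for each selected bump, where $\pm$ is the sign of the hypothesis. These variables have the same law under both hypotheses. Given them, the special responses have the same law under both hypotheses and are independent of the ordinary data.

The ordinary data factor over the selected supports and their complement. On each selected support, the hypotheses mix $\theta_B$ over opposite parities. By (S12) and moment matching, the squared $L_2$ distance between the two mixture likelihood ratios is at most
$$4\sum_{k\ge\ell}\frac{\mathcal I^k}{k!}\le4\Big(\frac{e\mathcal I}{\ell}\Big)^\ell\le4m^{-4}.$$
Here $\mathcal I\lesssim\rho^2mh^{d_1}\lesssim\rho^2\log m$, and $\rho$ is small enough that $\mathcal I\le\ell/e^2$. There are $O(h^{1-d})=o(m)$ bumps, so the total variation distance tends to zero. ∎

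### S3.3 The three terms for valid composites

Take $w=0$. In each construction, the roots of $x_d+v$ lie where $\zeta_h=1$ and coincide with $z_{\beta^*}$, for the stated $\beta_1^*$ and all other weights zero. All the laws therefore belong to $\mathcal P_0$.

**(i)** Let $h=n^{-1/(2s+1)}$, $u=0$ and $v=\pm\rho h^s\zeta_h$. Then $\eta\beta_1^*=\pm\rho h^s$. By (S12), the total variation distance is $O(\rho)$. This gives separation of order $n^{-s/(2s+1)}$, with identical surrogate laws.

**(ii)** Let $h$ be the largest dyadic number not exceeding $(nm)^{-1/d_2}$. Put
$$b=\rho h^s\sum_k\theta_k\chi_k,\qquad\Delta=Eb^2/h=\rho^2h^{2s-1}.$$
Take
$$u=\zeta_hb,\qquad v=\zeta_h\{(x_d+b\mp\Delta)(1\pm b/h)-x_d\}.$$
Then $\eta\beta_1^*=\mp\Delta$. Expanding gives
$$v=\zeta_h\{b\pm x_db/h-\Delta b/h\pm(b^2-Eb^2)/h\},$$
which is multilinear. Since $n\le m$ and $d_2\le2d_1$, we have $nh^{d_1}\le1$. Lemma S4 places each mixture within $O(\rho^2)$ of the mixture with $v=0$. This gives separation of order $(nm)^{-(2s-1)/d_2}$.

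**(iii)** Take $b,h,t$ from Lemma S5, and set
$$u=\zeta_hb,\qquad v=\zeta_h\big[b\pm t^s\cos\{(x_d+b)/t\}\big].$$
The oscillating term has $i$th derivatives of size $O(t^{s-i})$. Let $\Delta$ solve $\Delta=t^s\cos(\Delta/t)$, so that $\Delta\sim t^s$. Then $\eta\beta_1^*=\pm\Delta$. Lemma S5 gives separation of order at least $m^{-s^2/d_1}(\log m)^{-s}$.

These three bounds prove the theorem for $j=0$. Since $\mathcal P_0\subset\mathcal P_1$, parts (i) and (ii) also give the first two terms for $j=1$.

### S3.4 The remaining terms

Take $w=\frac14\cos2\pi x_1$ and $a=(1+\cos2\pi x_1)/2$. Then $\int wa>0$ and $\int wa^2>0$.

**(iv)** Let $h=m^{-1/(2s+1)}$, $v=0$ and $u=\pm\rho h^{s-1}x_d\zeta_ha$. Then $z_0=0$, and (S10) gives
$$\nabla G(0)=\mp2\eta\rho h^{s-1}\Big\{\int\psi wa+o(1)\Big\}.$$
The total variation distance is $O(\rho)$ by (S12). By (S11), the separation is of order $m^{-(s-1)/(2s+1)}$.

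**(v)** If $d\le4s+3$, the term $m^{-4(s-1)/d_2}$ is dominated by (iv). Suppose $d>4s+3$. Let $h$ be the largest dyadic number not exceeding $m^{-2/d_2}$, and define $b$ as in (ii). With $v=0$, compare $u=0$ with $u=x_d\zeta_hab/h$. Lemma S4, applied to the surrogate sample, bounds the total variation distance by $O(\rho^2)$.

Under the first hypothesis, $\beta^*=0$. Under the second,
$$\nabla G(0)=2\eta\int\frac{\psi w}{1+ab/h}.$$
Its mean is $2\eta\rho^2h^{2s-2}\int\psi wa^2+O(h^{3s-3})$. Changing one sign changes it by $O(h^{d-1}h^{s-1})$. By the Efron–Stein inequality, its standard deviation is $O(h^{s-1+(d-1)/2})=o(h^{2s-2})$. Equation (S11) now gives separation of order $m^{-4(s-1)/d_2}$, with probability tending to one.

**(vi)** Take $b,h,t$ from Lemma S5, and set
$$v=\zeta_hb,\qquad u=\zeta_h\big[b\pm t^sa\sin\{(x_d+b)/t\}\big].$$
Then $z_0=-b$. On this graph, the numerator in (S10) equals $w$, and $\partial_du=\pm t^{s-1}a$. Therefore
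$$\nabla G(0)=\mp2\eta t^{s-1}\Big\{\int\psi wa+o(1)\Big\}.$$
Lemma S5 and (S11) give separation of order at least $m^{-s(s-1)/d_1}(\log m)^{-(s-1)}$.

Taking the largest of the squared separations proves the theorem for $j=1$. ∎
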